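# Reconstructing Deep ReLU Networks From Counterfactual Explanations: Sharp Rates Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that tells rejected users how to get accepted also tells them where its decision boundary is. We determine how much this helps in copying a deep ReLU network of bounded path norm whose logit has no stationary points near the boundary. For unrestricted width, the number of random Gaussian queries needed for fidelity $1-\epsilon$ scales as $\epsilon^{-2}$ with closest counterfactuals. It scales as $\epsilon^{-5/2}$ if the counterfactuals lie on the boundary but are only approximately closest. It scales as $\epsilon^{-3}$, the rate for labels alone, if they may also overshoot. These rates are cases of one formula that covers every network size and every level of counterfactual accuracy. The formula is tight up to factors polynomial in the dimension, depth, norm, regularity and $\log(1/\epsilon)$, once the dimension is at least logarithmic in $1/\epsilon$ and three hidden layers are allowed. Counterfactual clamping attains it from one-sided counterfactuals. For wide networks and closest counterfactuals, even adaptive two-sided queries do not improve the exponent.

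## 1 Introduction

A counterfactual explanation of a rejected input is a nearby input that the model accepts (Wachter et al., 2017). Such explanations can be used to train a copy of the model (Aïvodji et al., 2020; Wang et al., 2022). Dissanayake and Dutta (2024) asked how the fidelity of the copy depends on the number of queries when only rejected users receive explanations. They proposed *clamping*: force the surrogate's decision boundary to pass through the counterfactuals.

Their guarantee for ReLU networks needs a counterfactual in every grid cell that meets the boundary. The number of cells is exponential in the dimension. The bound also depends on the volumes of the *inverse counterfactual regions*, the sets of queries sent to each cell, and characterizing these volumes was left open. The guarantee therefore does not show whether counterfactuals reveal more about a high-dimensional network than labels do. Nor does it show whether clamping is optimal, or how much is lost when counterfactuals are inexact.

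We answer these questions. Suppose that the network has at most $W$ nonzero parameters. Suppose also that each counterfactual is at most $1+\eta$ times as far away as necessary and has relative overshoot at most $\delta$. Put

$$M_0=\min\{W,\epsilon^{-1}\},\qquad M=\min\{W,\epsilon^{-2}\}.$$

Up to the factors listed in the abstract, the query complexity is

$$n_0=\frac{M_0+\sqrt{\eta M_0M}+\delta M}{\epsilon}.\tag{1}$$

| Information per query | $W\le\epsilon^{-1}$ | $\epsilon^{-1}\le W\le\epsilon^{-2}$ | $W\ge\epsilon^{-2}$ |
|---|---|---|---|
| Closest counterfactual ($\eta=\delta=0$) | $W/\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Approximate, on the boundary ($\eta=1$, $\delta=0$) | $W/\epsilon$ | $\sqrt W\,\epsilon^{-3/2}$ | $\epsilon^{-5/2}$ |
| Approximate, overshooting ($\eta=\delta=1$) | $W/\epsilon$ | $W/\epsilon$ | $\epsilon^{-3}$ |
| Label only | $W/\epsilon$ | $W/\epsilon$ | $\epsilon^{-3}$ |

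Our contributions are as follows.

**A guarantee for clamping that is polynomial in the dimension:** We bound the disagreement of two networks by the clamping residuals (Theorem 3.1). This gives the upper bound (1) for every mechanism of the stated accuracy (Theorem 3.2). The decision boundary need not be convex, smooth or connected.

**Matching lower bounds:** No attack improves on (1), even with two-sided counterfactuals (Theorem 3.3). In the worst case, counterfactuals start to beat labels only when the network has more than $1/\epsilon$ parameters.

**The cost of decision boundary shift:** A surrogate that merely fits counterfactuals as accepted points can be as slow to converge as one that fits labels alone (Proposition 3.5).

***Related Works:*** Query bounds for extraction from counterfactuals are known for linear models (Otto et al., 2026) and trees (Khouna et al., 2025). Dissanayake and Dutta (2024) also obtain error $O(n^{-2/(d-1)})$ for smooth convex boundaries. Zhao et al. (2026) design a reconstruction method for counterfactuals that overshoot. Mansouri et al. (2025) formalize active learning from contrastive examples. Alavi Razavi Ravari et al. (2026) study half-spaces with contrastive examples whose perturbation depends on the distance to the boundary, as ours does. Cryptanalytic attacks, such as that of Ito et al. (2026), recover parameters through adaptively chosen queries, whereas our attacker only observes random ones. For labels alone, Petersen and Voigtlaender (2021) prove the rate $n^{-(d+1)/(3d-1)}$, up to logarithms, for Barron-regular boundaries. The exponent 3 for labels thus has a direct precedent in their work.

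We use several established ideas. ReLU networks are differences of convex functions (Zhang et al., 2018). Lemma A.1 is a quantitative piecewise-linear version of the composition and implicit function theorems for such differences (Hartman, 1959; Veselý and Zajíček, 1989). Lemma A.2 is a rolling-ball estimate in the spirit of McMullen (1974) and Schütt and Werner (1990), proved by sliding paraboloids (see Caffarelli and Cabré, 1995). Lemma A.3 is a Landau–Kolmogorov inequality. The generalization bounds we cite are stated in Appendix A.5.

## 2 Preliminaries

**Notations:** Let $d\ge2$. We write $|x|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $|Q|$ for the volume of a set. A classifier with logit $f:\mathbb R^d\to\mathbb R$ accepts $x$ if $f(x)\ge0$. Its decision boundary is $S=\{f=0\}$. The *path norm* of a ReLU network is the sum, over all paths from an input or a bias to the output, of the product of the absolute weights on the path.

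**Definition 2.1 (Regular Networks).** Let $0<\rho\le1$. A function $f$ is *$\rho$-regular* if, for every $x$ with $|f(x)|\le\rho$, there is a unit vector $e$ such that

$$f(x'+se)-f(x')\ge s\quad\text{whenever } s\ge0 \text{ and } x',\,x'+se\in\mathbb B(x,\rho).$$

The class $\mathcal F$ consists of the $\rho$-regular functions computed by ReLU networks with one to $L$ hidden layers, path norm at most $B$, and at most $W$ nonzero weights and biases. Here $B\ge1$, and $W=\infty$ is allowed.

The direction $e$ may vary with $x$, and the slope 1 fixes the scale of the logit. Proposition 3.5 shows that regularity cannot be dropped.

**Definition 2.2 (Counterfactual Mechanism).** A point $w$ is an *$(\eta,\delta)$-counterfactual* for $x$ if

$$f(x)f(w)\le0,\qquad |x-w|\le(1+\eta)\operatorname{dist}(x,S),\qquad |f(w)|\le\delta|x-w|.$$

An *$(\eta,\delta)$-mechanism* returns such a point for every $f$ and $x$. It may be randomized, independently across queries.

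Closest counterfactuals have $\eta=\delta=0$. Closest counterfactuals in any $\ell_p$ norm have $\eta\le\sqrt d-1$ and $\delta=0$. For $B$-Lipschitz $f$, the first two conditions imply the third with $\delta=B\min\{1,\eta\}$. We therefore assume $\delta\le B$.

**Problem Setting:** The target is an unknown $f\in\mathcal F$. Queries $X_1,\dots,X_n$ are independent draws from a distribution $\mu$ with a density. The attacker sees their labels and a counterfactual $w_i$ for each rejected $X_i$. For a surrogate $g$, let $\mathrm{Err}(g)$ be the set on which $f$ and $g$ give different labels. The fidelity of $g$ is $1-\mu(\mathrm{Err}(g))$.

**Definition 2.3 (Reference Region).** Let $R\ge1$. A measurable set $G\subseteq[-R,R]^d$ is a *reference region* if, for each $x\in G$, the density of $\mu$ varies by a factor of at most 2 on $\mathbb B(x,\rho)$. We put $\mathbb D=[-R-1,R+1]^d$.

For uniform queries on $[0,1]^d$, one can take $G=[\rho,1-\rho]^d$. For Gaussian queries, $G$ can be chosen to carry almost all the mass (Corollary 3.4).

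Throughout, $K$ denotes a quantity bounded by a universal polynomial in $d,L,B,R,1/\rho$ and $1+\eta$. The quantity $\widetilde K$ may also depend polynomially on $\log(1/\epsilon)$ and $\log(1/\beta)$, where $\beta$ is a failure probability. Both may change from line to line. Neither depends on $W$.

**Background on Differences of Convex Functions:** Call a function *$A$-DC* if it is the difference of two convex, piecewise-linear, $A$-Lipschitz functions. The following standard fact is proved in Appendix A.1.

**Lemma 2.4.** *Every $f\in\mathcal F$ is $B$-Lipschitz, is bounded by $B(R+1)$ on $\mathbb D$, and is $A$-DC with $A=(L+1)B$.*

## 3 Main Results

We first relate fidelity to clamping residuals. We then bound the number of queries and show that the bound is tight.

### 3.1 From clamping residuals to fidelity

Given $f$ and $g$, define two residuals. The label residual is $\lambda_0(x)=|g(x)|$ for $x\in\mathrm{Err}(g)\cap\mathbb D$. The clamping residual is

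$$\lambda_1(x,w)=\operatorname{dist}\big(g(w),\,[0,\delta|x-w|]\big)$$

when $x$ is rejected and its counterfactual $w$ lies in $\mathbb D$. Both residuals are zero in all other cases.

**Theorem 3.1.** *Let $f,g\in\mathcal F$, let $G$ be a reference region, and let $0<\theta\le1/3$. Put*

$$\psi(s)=\mathbf 1[s\ge\theta]\left(\frac{s^2}{\theta}+s\sqrt{\frac\eta\theta}+\delta\right).$$

*For every $(\eta,\delta)$-mechanism,*

$$\mu(\mathrm{Err}(g)\cap G)\le K\Big(\theta\log(1/\theta)+\mathbb E\,\lambda_0^2+\mathbb E\,\psi(\lambda_1)\Big).$$

The proof is in Appendices A.2–A.4 and has three steps.

First, we bound the inverse counterfactual regions of the closest counterfactual. Outside a fraction $Kt$ of each boundary patch, every boundary point is the closest counterfactual of an entire normal segment of length $t$. This holds however many linear pieces the boundary has.

Second, we allow the mechanism to move its answer along the boundary, possibly toward points where the surrogate happens to be right. For a query at distance $t$ on such a segment, it can move by only about $t\sqrt\eta$. An interpolation inequality shows that moves of length $\sqrt\theta$ can hide an average error of only about $\theta$. Queries within distance $\sqrt{\theta/\eta}$ therefore remain informative. This is the source of the exponent $5/2$.

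Third, we average a local estimate over all balls of a fixed radius. The estimate enlarges the radius by a factor of only $1+2/d$, so no factor exponential in $d$ arises.

### 3.2 Query complexity of clamping

**Algorithm 1 (Interval Clamping).** Return any $g\in\mathcal F$ such that

1. $g$ gives every query $X_i$ its observed label;
2. $0\le g(w_i)\le\delta|X_i-w_i|$ for every counterfactual $w_i$.

The target itself satisfies these constraints. The algorithm needs to know nothing about the mechanism except $\delta$. For $\delta=0$, the second constraint is the exact clamping condition analyzed by Dissanayake and Dutta (2024).

**Theorem 3.2.** *Let $0<\epsilon,\beta\le1/3$, let $G$ be a reference region, and fix $f\in\mathcal F$ and an $(\eta,\delta)$-mechanism. If $n\ge\widetilde Kn_0$, then with probability at least $1-\beta$ every possible output of Algorithm 1 satisfies*

$$\mu(\mathrm{Err}(g)\cap G)\le\epsilon.$$

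*If only the label constraints are imposed, the same conclusion holds for $n\ge\widetilde KM/\epsilon$.*

The proof is in Appendix A.5.

### 3.3 Matching lower bounds

Say that an attack *succeeds* if its expected error is at most $\epsilon$ for every $f\in\mathcal F$. It may be randomized and may output any classifier.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $\mu$ be standard Gaussian, and suppose that*

$$0\le\delta\le\eta\le1,\quad L\ge3,\quad B,W,\epsilon^{-1}\ge C,\quad d\ge2+\log_2M.$$

*(i) For some deterministic $(\eta,\delta)$-mechanism, every successful attack needs at least $cn_0/\log^7(1/\epsilon)$ random queries. This holds even if the attack knows the mechanism and receives counterfactuals for both labels.*

*(ii) With labels alone, at least $cM/(\epsilon\log^7(1/\epsilon))$ random queries are needed.*

*(iii) With adaptive queries and two-sided closest counterfactuals, ties being broken lexicographically, at least $cM/\log^7(1/\epsilon)$ queries are needed.*

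The proof, in Appendix A.6, stores independent bits in small bumps on the boundary. Fixed ridges between the bumps attract the counterfactuals of all queries outside a thin slab.

**Corollary 3.4 (Gaussian Queries).** *Under the hypotheses of Theorem 3.3, let $n^*$ be the number of random queries needed to succeed against the worst one-sided $(\eta,\delta)$-mechanism. Then*

$$\frac{c\,n_0}{\log^7(1/\epsilon)}\le n^*\le\operatorname{poly}\big(d,L,B,1/\rho,\log(1/\epsilon)\big)\,n_0.$$

*Proof.* Take $G=\mathbb B(0,R)$ with $R=\sqrt d+\sqrt{2\log(3/\epsilon)}$, so that $\mu(G)\ge1-\epsilon/3$. Replace $\rho$ by $\min\{\rho,1/(3R+3)\}$, which preserves regularity. The log-density is $(R+1)$-Lipschitz on $\mathbb B(0,R+1)$, so $G$ is now a reference region. Apply Theorem 3.2 with error and failure probability $\epsilon/3$. The lower bound is Theorem 3.3(i). ∎

When $W\ge\epsilon^{-2}$, formula (1) reads

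$$n_0=\epsilon^{-2}+\sqrt\eta\,\epsilon^{-5/2}+\delta\,\epsilon^{-3}.$$

By Theorem 3.3(iii), a passive observer of one-sided closest counterfactuals then attains the same exponent as the best adaptive two-sided attacker. A provider whose counterfactuals stay on the boundary cannot raise the exponent above $5/2$ at any constant-factor increase in recourse cost.

### 3.4 Decision boundary shift and the role of regularity

Neither the upper clamping constraint nor regularity can be removed from Theorem 3.2. The next result is proved in Appendix A.7.

**Proposition 3.5.** *Assume the hypotheses of Theorem 3.3. Suppose that one-sided closest counterfactuals are given for $n\le cM/(\epsilon\log^7(1/\epsilon))$ random queries.*

*(i) For some target in $\mathcal F$, one can choose a surrogate $g\in\mathcal F$ that fits every label, accepts every counterfactual, and has expected error greater than $\epsilon$.*

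*(ii) Suppose that regularity is replaced by two conditions: $|\nabla f|\ge1$ almost everywhere, and $\mu(|f|\le\theta)\le2\theta$ for all $\theta>0$. Then no attack succeeds.*

## 4 Conclusion

For regular ReLU networks of bounded path norm, the value of a counterfactual is governed by its excess cost, its overshoot and the size of the network. Formula (1) gives the dependence on all three, and clamping attains it.

**Limitations and Future Work:** The results count queries. We do not show that Algorithm 1 can be run efficiently, or that gradient training finds one of its solutions. The polynomial factors are not optimized, and path norms of trained networks can be large. The lower bounds leave open the sharp rates in fixed dimension and for one or two hidden layers. The hard mechanism is tailored to a particular family of targets, so it is not a defense for an arbitrary given network.

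**Broader Impact:** The upper bound quantifies a risk to providers of explanations. The lower bounds show which properties of an explanation can reduce that risk in the worst case, and at what cost to the person receiving it.

## A Proof of Theoretical Results

### A.1 Proof of Lemma 2.4

Pad the network to $L$ hidden layers with identity layers. Represent biases by a constant input 1 that is carried through every layer. Following Neyshabur et al. (2015), rescale the hidden units, from the first layer to the last, so that the incoming weights of each have $\ell_1$ norm 1. Units with no incoming weight are deleted. The function and the path norm are unchanged, and the output weights now have $\ell_1$ norm at most $B$. Each unit is 1-Lipschitz and is bounded by $\max\{1,\|x\|_\infty\}$. This gives the first two claims.

Suppose that each unit in layer $l$ equals $P_j-P_j'$, with both parts convex and piecewise linear and with $P_j'$ being $l$-Lipschitz. This holds for the inputs, with $l=0$. Then $P_j$ is $(l+1)$-Lipschitz. A weighted sum with coefficients $v_j$ equals $P-P'$, where

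$$P=\sum_j(v_j^+P_j+v_j^-P_j'),\qquad P'=\sum_j(v_j^+P_j'+v_j^-P_j).$$

Both are convex and $(l+1)\|v\|_1$-Lipschitz. The ReLU of the sum is $\max(P,P')-P'$, which continues the induction. Applying the displayed formula to the output proves the last claim. ∎

### A.2 Geometry of a boundary patch

Put $r_1=\rho/(10B)$ and $\ell=r_1/(4Bd^2)$.

A *chart* consists of orthonormal affine coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, a closed cube $Q\subset\mathbb R^{d-1}$ of side $\ell$, and a function $a:Q\to(-\rho/2,\rho/2)$ with two properties.

- On the box $Q\times[-\rho/2,\rho/2]$, the target $f$ increases in $t$ at rate at least 1, and it vanishes at $z(y)=(y,a(y))$.
- The slab $\Sigma_Q=\{(y,t):y\in Q,\ |t-a(y)|\le2B\ell\}$ lies in this box and in $\mathbb D$.

The function $a$ is piecewise linear and $B$-Lipschitz. We write $u(y)=g(z(y))$ for the surrogate along the target's boundary.

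**Lemma A.1.** *In a chart, $a$ and $u$ are $A'$-DC, where $A'=12A^3$.*

*Proof.* Write $f=P-P'$ as in Lemma 2.4. For integers $j$ with $|j|\le2A$, define

$$H_j(y)=\min_{|t|\le\rho/2}\big\{\max(P,P')(y,t)-jt/2\big\}.$$

Each $H_j$ is convex, piecewise linear and $A$-Lipschitz. For consecutive indices put $a_j=2(H_j-H_{j+1})$. Since $H_j(y)$ is concave in $j$, the functions $a_j$ are nondecreasing in $j$.

The subdifferential of $t\mapsto\max(P,P')(y,t)$ at $a(y)$ is $[\partial_t^-P',\partial_t^+P]\subseteq[-A,A]$. Its length is at least $\partial_t^-P-\partial_t^-P'=\partial_t^-f\ge1$. It therefore contains $j/2$ and $(j+1)/2$ for some $j$. Both corresponding minima are attained at $a(y)$, so $a(y)=a_j(y)$.

Let $\Phi=2\sum_jH_j$, which is convex and $10A^2$-Lipschitz. We claim that $\Phi\pm a$ are convex. Restrict all functions to a segment, fix an interior point, and write $[\varphi]$ for the jump of $\varphi'$ there. By piecewise linearity, $a$ equals some $a_i$ just to the left of the point and some $a_j$ just to the right.

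The difference $a_j-a_i$ has constant sign and vanishes at the point. Its one-sided derivatives thus have opposite signs, in the weak sense. These derivatives are $[a]-[a_i]$ on the right and $[a]-[a_j]$ on the left. Hence $[a]$ lies between $[a_i]$ and $[a_j]$. Both of these have absolute value at most $[\Phi]$, which proves the claim. In particular, $a=(\Phi+a)-\Phi$ is $A'$-DC.

Finally, let $T$ be either convex part of $g$. For $y_1,y_2\in Q$, write

$$\Delta\varphi=\tfrac12\varphi(y_1)+\tfrac12\varphi(y_2)-\varphi\big(\tfrac{y_1+y_2}2\big).$$

Convexity and the Lipschitz bound give $\Delta(T\circ z)\ge-A|\Delta a|\ge-A\Delta\Phi$. So $T\circ z+A\Phi$ is convex, and it is $12A^3$-Lipschitz. The function $u$ is the difference of two such functions. ∎

Let $r(y)$ be the largest $r\le\operatorname{dist}(y,\partial Q)$ such that, for both $\varphi=a$ and $\varphi=u$,

$$|\varphi(y+v)-\varphi(y)-\nabla\varphi(y)\cdot v|\le\frac{|v|^2}{2r}\quad\text{whenever }y+v\in Q.\tag{2}$$

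Put $r(y)=0$ on $\partial Q$ and wherever $a$ or $u$ is not locally affine.

**Lemma A.2.** *For all $t>0$, $|\{r<t\}|\le Kt|Q|$. Consequently,*

$$\int_{\{r\ge\theta\}}\frac{dy}{r(y)}\le K\log(1/\theta)\,|Q|.$$

*Proof.* Let $P$ be one of the four convex functions given by Lemma A.1. Extend it to $\mathbb R^{d-1}$ as the maximum of its affine pieces. Let $\Gamma$ be the set of $y\in Q$ near which $P$ is affine and at which

$$0\le P(y+v)-P(y)-\nabla P(y)\cdot v\le|v|^2/(2t)\quad\text{for all }v.$$

Take $\xi\in Q$ at distance greater than $A't$ from $\partial Q$. Let $y$ maximize $P(y)-|y-\xi|^2/(2t)$ over $\mathbb R^{d-1}$. Then

$$P(y+v)-P(y)\le(y-\xi)\cdot v/t+|v|^2/(2t)\quad\text{for all }v.$$

So every affine piece active at $y$ has gradient $(y-\xi)/t$. It follows that $|y-\xi|\le A't$, that $y\in\Gamma$, and that $\xi=y-t\nabla P(y)$.

The map $y\mapsto y-t\nabla P(y)$ is a translation on each piece, so it does not increase volume. Therefore $|\Gamma|\ge(1-2dA't/\ell)|Q|$.

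A point in all four sets $\Gamma$ and at distance at least $t$ from $\partial Q$ has $r\ge t$. This proves the first claim. For the second, the integral is at most $|Q|+\int_1^{1/\theta}|\{r<1/s\}|\,ds$. ∎

**Lemma A.3.** *If $\ell/s$ is a positive integer, then*

$$\int_Q|\nabla u|\le\frac{9d}s\int_Q|u|+\frac{4dA's}{\ell}|Q|.$$

*Proof.* Restrict $u$ to a coordinate line and cut the line into intervals $I$ of length $s$. Choose a point minimizing $|u|$ in each outer third of $I$. The secant through these two points has slope at most $9s^{-2}\int_I|u|$ in absolute value. On $I$, the derivative $u'$ differs from this slope by at most its total variation $V_I$. Hence

$$\int_I|u'|\le\frac9s\int_I|u|+sV_I.$$

By Lemma A.1, $\sum_IV_I\le4A'$. Sum over intervals, integrate over lines, and sum over coordinates. ∎

### A.3 Clamping in one chart

Let $\bar\psi(x)=\mathbb E[\psi(\lambda_1)\mid X=x]$.

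**Lemma A.4.** *In every chart,*

$$\int_Q|u|\le K\int_{\Sigma_Q}\big(\theta\log(1/\theta)+\bar\psi(x)\big)\,dx.$$

*Proof.* We have $|\Sigma_Q|=4B\ell|Q|$ and $|u|\le B(R+1)$. The claim is therefore immediate if $72d\sqrt\theta>\ell$, and we assume otherwise. Define

$$E=\Big\{y\in Q:\ r\ge\theta,\ \ |u|\ge4\big(\theta/r+\sqrt\theta\,|\nabla u|\big)\Big\}.$$

For $y\in E$ we have $|u(y)|\ge4\theta$, because $r\le1$. Also, by (2),

$$|u(y+v)|\ge\tfrac34|u(y)|\quad\text{if }|v|\le\sqrt\theta\text{ and }y+v\in Q.\tag{3}$$

With division by zero read as $+\infty$, put

$$\tau_0(y)=\min\Big\{r(y),\sqrt{\theta/\eta},\,|u(y)|/\delta\Big\},\qquad\tau(y)=\frac{\tau_0(y)}{8B(1+\eta)}.$$

*Step 1: locating the counterfactual.* Fix $y\in E$. Let $z=z(y)$ and $r=r(y)$, and let $\nu$ be the upward unit normal to the graph at $z$. The ball $\mathbb B(z,r)$ lies in $\Sigma_Q$. Every accepted point $z+\zeta\in\mathbb R^d$ satisfies

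$$\zeta\cdot\nu\ge-|\zeta|^2/r.$$

For $|\zeta|\le r$, this follows from (2) because the point lies on or above the graph. For $|\zeta|>r$, it follows from $\zeta\cdot\nu\ge-|\zeta|$.

Let $x=z-t\nu$ with $0<t<\tau(y)$. Since $t\le r/4$, every accepted point $z+\zeta$ satisfies

$$|z+\zeta-x|^2=t^2+2t\,\zeta\cdot\nu+|\zeta|^2\ge t^2+|\zeta|^2/2.\tag{4}$$

Thus $x$ is rejected, $z$ is its unique closest accepted point, and $\operatorname{dist}(x,S)=t$. If $w$ is any $(\eta,\delta)$-counterfactual for $x$, then (4) and $|w-x|\le(1+\eta)t$ give

$$|w-z|\le2t\sqrt{\eta(1+\eta)}\le\tfrac14\min\{r,\sqrt\theta\}.$$

In particular, $w\in\Sigma_Q\subseteq\mathbb D$.

*Step 2: the residual is large.* Let $w'$ be the point of the graph vertically below $w$. Then

$$|w-w'|\le f(w)\le\delta|x-w|\le|u(y)|/(8B).$$

By (3), $|g(w')|\ge\frac34|u(y)|$. Hence

$$\lambda_1(x,w)\ge|g(w')|-(B+1)\delta|x-w|\ge|u(y)|/2.$$

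Since $\psi$ is nondecreasing, $\bar\psi(x)\ge\psi(|u(y)|/2)$.

*Step 3: integration.* Consider the map $(y,t)\mapsto z(y)-t\nu(y)$ on $\{y\in E,\ 0<t<\tau(y)\}$. Its image lies in $\Sigma_Q$. It is injective by the uniqueness in Step 1. On each affine piece of $a$ it is affine, with Jacobian $\sqrt{1+|\nabla a|^2}\ge1$. Therefore

$$\int_E\tau\,\psi(|u|/2)\le\int_{\Sigma_Q}\bar\psi.\tag{5}$$

On $E$ we also have

$$|u|\le\theta/r+4\tau_0\,\psi(|u|/2).\tag{6}$$

If $\tau_0=r$, this follows from $|u|\le\theta/r+ru^2/\theta$. In the other two cases it follows from the second or the third term of $\psi$.

Outside $E$, either $r<\theta$ or $|u|<4(\theta/r+\sqrt\theta|\nabla u|)$. Combining this with (5), (6) and Lemma A.2 gives

$$\int_Q|u|\le K\theta\log(1/\theta)|Q|+K\int_{\Sigma_Q}\bar\psi+4\sqrt\theta\int_Q|\nabla u|.$$

Choose $s\in[72d\sqrt\theta,144d\sqrt\theta]$ such that $\ell/s$ is an integer. By Lemma A.3, the last term is at most $\frac12\int_Q|u|+K\theta|Q|$. Moving $\frac12\int_Q|u|$ to the left completes the proof. ∎

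### A.4 Proof of Theorem 3.1

For a center $x_0$, let $\mathbb B_j=\mathbb B(x_0,(1+j/d)r_1)$ for $j=0,1,2$. Suppose that $\mathbb B_0$ meets $G$. Then $\mathbb B_2\subseteq\mathbb D$, and the density varies by a factor of at most 2 on $\mathbb B_2$.

*Step 1: from volume to the boundary.* We claim that

$$|\mathrm{Err}(g)\cap\mathbb B_0|\le2\int_{S\cap\mathbb B_1}|g|\,d\mathcal H^{d-1}+K\int_{\mathbb B_1}\lambda_0^2.\tag{7}$$

If $|g|>\rho$ throughout $\mathbb B_0$, the last term suffices. Otherwise, regularity of $g$ gives a direction $e$ along which $g$ increases at rate at least 1 on $\mathbb B_1$.

From $x\in\mathrm{Err}(g)\cap\mathbb B_0$, travel a distance $r_1/d$ in direction $e$ if $g(x)\ge0$, and in direction $-e$ otherwise. Along the way, $g$ keeps its label and $|g|$ is at least the distance traveled. There are two cases.

- The segment meets $S$ at a point $z$. Then $|x-z|\le|g(z)|$. On each line parallel to $e$, such points $x$ have total length at most $2\sum|g(z)|$, summed over the points of $S\cap\mathbb B_1$ on that line. By the area formula, their volume is bounded by the first term of (7).
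- The segment misses $S$. Then its endpoint is misclassified and has $\lambda_0\ge r_1/d$. Such points $x$ have volume at most $2(d/r_1)^2\int_{\mathbb B_1}\lambda_0^2$.

This proves (7).

*Step 2: charts.* Suppose that $S$ meets $\mathbb B_1$. Apply regularity of $f$ at a point of the intersection. Take the resulting direction as the $t$-axis and $x_0$ as the origin. Then $f$ increases at rate at least 1 on the cylinder $\{|y|\le2r_1,\ |t|\le\rho/2\}$, which contains $\mathbb B_2$. There $|f(y,0)|\le4Br_1<\rho/2$. So within the cylinder, $S$ is the graph of a $B$-Lipschitz function $a$ with values in $(-\rho/2,\rho/2)$.

Tile $\mathbb R^{d-1}$ by cubes of side $\ell$, and keep those that meet the projection of $S\cap\mathbb B_1$. Every point of a corresponding slab is within

$$2B\sqrt d\,\ell+2B\ell\le r_1/d$$

of $\mathbb B_1$. The cubes therefore define charts whose slabs lie in $\mathbb B_2$ and have disjoint interiors. Surface measure on the graph is at most $2B\,dy$. Summing Lemma A.4 over the cubes and using (7) gives

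$$|\mathrm{Err}(g)\cap\mathbb B_0|\le K\int_{\mathbb B_2}\big(\theta\log(1/\theta)+\lambda_0^2+\bar\psi\big)\,dx.$$

If $S$ misses $\mathbb B_1$, this follows directly from (7).

*Step 3: averaging.* The bound on the density now gives

$$\mu(\mathrm{Err}(g)\cap G\cap\mathbb B_0)\le2K\int_{\mathbb B_2}\big(\theta\log(1/\theta)+\lambda_0^2+\bar\psi\big)\,d\mu.$$

This also holds when $\mathbb B_0$ misses $G$, since the left side is then zero. Integrate over $x_0\in\mathbb R^d$. The theorem follows from Fubini's theorem and $|\mathbb B_2|/|\mathbb B_0|=(1+2/d)^d<8$. ∎

### A.5 Proof of Theorem 3.2

We use three published results.

**(a)** Consider ReLU networks with $D$ weight matrices whose rows have $\ell_1$ norms at most $B_1,\dots,B_D$, respectively. On inputs in $[-b,b]^k$, their Rademacher complexity is at most $2b\,(\prod_jB_j)\sqrt{(D+1+\log k)/n}$ (Golowich et al., 2018, Theorem 2).

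**(b)** Let a nonnegative loss be bounded by $b$ on a class with worst-case Rademacher complexity $\mathcal R_n$. Suppose that its derivative in the prediction is $H$-Lipschitz. With probability at least $1-\beta$, every hypothesis with zero empirical loss has expected loss $O\big(H\mathcal R_n^2\log^3n+b\log(1/\beta)/n\big)$ (Srebro et al., 2010, Theorem 1).

**(c)** A fixed ReLU architecture with $W$ parameters and $D$ layers has pseudo-dimension $O(WD\log(2W))$ (Bartlett et al., 2019). In a class of events of VC dimension $V$, with probability at least $1-\beta$, every event missed by the sample has probability $O\big((V\log n+\log(1/\beta))/n\big)$ (Blumer et al., 1989).

By (a) and the normalization in Appendix A.1, $\mathcal R_n\le K/\sqrt n$ on $\mathbb D$. Each squared residual has the form $\operatorname{dist}(g(Z),I)^2$. Here the point $Z\in\mathbb D$ and the interval $I\ni0$ are determined by one observation, and we take $I=\mathbb R$ for observations that the residual ignores. This loss has a 2-Lipschitz derivative and is bounded by $B^2(R+1)^2$. It vanishes on the sample for every output of Algorithm 1. So (b) gives, simultaneously for all outputs,

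$$\mathbb E\lambda_0^2,\ \mathbb E\lambda_1^2\le\Lambda,\qquad\text{where }\Lambda=\widetilde K\,\frac{\log^3n}{n}.\tag{8}$$

Suppose that $W\le\epsilon^{-2}$. After unused units are deleted, there are at most $(L(W+d+2))^{O(W)}$ architectures. Each of the two families of events $\mathrm{Err}(g)$ and $\{\lambda_1>0\}$ is defined by at most two threshold tests on $g$. Each therefore has VC dimension at most $\widetilde KW$. After enlarging $\Lambda$, (c) gives

$$\mu(\mathrm{Err}(g)),\ \Pr(\lambda_1>0)\le\Lambda W.\tag{9}$$

Give each of the four bounds in (8) and (9) failure probability $\beta/4$.

If $W\le1/\epsilon$, then $n_0\ge W/\epsilon$, and (9) proves the theorem. Otherwise $M_0=1/\epsilon$. Choose $\theta=\epsilon/\widetilde K$ so that the first term in Theorem 3.1 contributes at most $\epsilon/2$. We have

$$\Pr(\lambda_1\ge\theta)\le\widetilde K\Lambda M.$$

This follows from (9) if $W\le\epsilon^{-2}$, and from (8) and Markov's inequality otherwise. By Cauchy–Schwarz,

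$$\mathbb E\psi(\lambda_1)\le\frac\Lambda\theta+\sqrt{\frac\eta\theta}\sqrt{\Lambda\Pr(\lambda_1\ge\theta)}+\delta\Pr(\lambda_1\ge\theta)\le\widetilde K\Lambda\,\epsilon n_0.$$

Theorem 3.1 now bounds the error by $\epsilon/2+\widetilde K\epsilon n_0\log^3n/n$. Since $n_0\le K\epsilon^{-3}$, this is at most $\epsilon$ once $n\ge\widetilde Kn_0$ for a larger $\widetilde K$.

With labels alone, the first bounds in (8) and (9) still hold, and (9) settles the case $W\le\epsilon^{-2}$. For the other case, let $\theta\le\rho$. By regularity, the set $\{|g|\le\theta\}\cap\mathbb B_0$ meets every line in a suitable direction in length at most $2\theta$. Its volume is thus at most $K\theta|\mathbb B_0|$. Averaging as in Appendix A.4 gives $\mu(G\cap\{|g|\le\theta\})\le K\theta$. The error on $G$ is therefore at most $K\theta+\Lambda/\theta^2$. Take $\theta=\epsilon/(2K)$, with $K\ge1/\rho$. ∎

### A.6 Proof of Theorem 3.3

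All implicit constants in this section are absolute.

*Step 1: parameters.* Put

$$h=\sqrt{9000\,\epsilon},\qquad J=\max\Big\{1,\Big\lfloor\sqrt{M/(9000M_0)}\Big\rfloor\Big\},\qquad s=h/J,\qquad q=Jh.$$

Since $1\le M/M_0\le1/\epsilon$ and $\epsilon$ is small,

$$s\le h\le q\le1,\qquad qs=h^2,\qquad J\asymp\sqrt{M/M_0},\qquad s^2M=O(1).$$

Let $C_1$ be a large constant. Let $m\ge0$ be the largest integer with $2^m(m+1)^6\le M/C_1$; it exists if $C$ is large enough. Put $N=2^m$ and $k=m+1$. Then $N\gtrsim M/\log^6M$ and $m+2\le d$. The networks below use only the coordinates $(\xi,y,t)\in\mathbb R^m\times\mathbb R\times\mathbb R$.

*Step 2: the networks.* Divide $[0,q]$ into $J$ intervals of length $h$, and let $T$ be the union of their closed middle thirds. Choose two continuous piecewise-linear functions, each with $O(J)$ breakpoints and slopes $O(s/h)$:

- The ridge function $b:\mathbb R\to[-2s,2s]$ vanishes on $T$ and outside $[0,q]$. It takes both values $\pm2s$ in each outer third of every interval.
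- The mask $\kappa:\mathbb R\to[0,s]$ equals $s$ outside $T$ and vanishes on the middle ninth of every interval.

Let $\chi_i$ be $4k\xi_i$ clipped to $[-1,1]$, and put

$$\pi(\xi)=\sum_{i=1}^m(2-4k|\xi_i|)_+.$$

Let $Z$ interpolate the values $Z(j)=(-1)^j$, $j=0,\dots,m$, linearly, and be constant on each side of $[0,m]$. For $\omega:\{\pm1\}^m\to\{0,1\}$ with Fourier coefficients $\hat\omega(I)$, define

$$F_\omega(\xi)=\sum_{I\subseteq[m]}\hat\omega(I)\,Z\Big(\sum_{i\in I}\frac{1-\chi_i}2\Big),$$

$$\phi_\omega=\big(sF_\omega(\xi)-s\sqrt N\,\pi(\xi)-\kappa(y)\big)_+,\qquad f_\omega=t-b(y)-\phi_\omega.$$

By Parseval and Cauchy–Schwarz, $|F_\omega|\le\sum_I|\hat\omega(I)|\le\sqrt N$. If every $\chi_i$ is $\pm1$, then $F_\omega=\omega(\operatorname{sign}\xi)$. Otherwise $\pi\ge1$ and $\phi_\omega=0$. In both cases,

$$\phi_\omega=\omega(\operatorname{sign}\xi)\,\big(s-s\sqrt N\,\pi(\xi)-\kappa(y)\big)_+.\tag{10}$$

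Three hidden layers compute $f_\omega$. The first supplies $\chi_i,\pi,b,\kappa$ and $t$ as affine combinations of its units. The second supplies the values of $Z$, and the third computes $\phi_\omega$. Other quantities are passed forward using $v=v_+-(-v)_+$.

Each value of $Z$ uses $O(k^2)$ parameters and has path norm $O(k^3)$. The function $\pi$ has path norm $O(k^2)$. The functions $b$ and $\kappa$ have path norm $O(Js/h+s)=O(1)$. The whole network therefore has

$$O(k^2N+J)\le M\le W\ \text{ nonzero parameters},\qquad\text{path norm }O(1+k^3s\sqrt N)=O(1),$$

provided that $C_1$ and $C$ are large. Also $\partial_tf_\omega=1$. Hence $f_\omega\in\mathcal F$.

*Step 3: success requires information.* Draw $\omega$ uniformly. For $\sigma\in\{\pm1\}^m$, consider

$$A_\sigma=\{\operatorname{sign}\xi=\sigma,\ \pi(\xi)=0,\ \kappa(y)=0,\ 0\le t<s\}.$$

On this set $f_\omega=t-s\,\omega(\sigma)$, so predicting the label is the same as predicting $\omega(\sigma)$. A union bound gives $\Pr(\pi=0)\ge1/2$, and the one-dimensional Gaussian density exceeds $1/5$ on $[0,1]$. Thus

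$$\mu(A_\sigma)\ge\frac1{2N}\cdot\frac q{45}\cdot\frac s5=\frac{20\epsilon}N.\tag{11}$$

Suppose that the data have mutual information at most $N/2$ bits with $\omega$. Let $\bar p$ be the Bayes error of predicting $\omega(\sigma)$ from the data, averaged over $\sigma$. By subadditivity of entropy, Fano's inequality and concavity, the binary entropy of $\bar p$ is at least $1/2$. So $\bar p>1/10$, and by (11) the expected error exceeds $2\epsilon$. A successful attack therefore needs more than $N/2$ bits.

*Step 4: each answer carries little information.* By (10), the boundary of $f_\omega$ is a union of $N$ closed pieces, one for each orthant of $\xi$. Each piece is determined by one bit. The lexicographically first closest point of the union is the lexicographically first closest point of one of its pieces. For a fixed query, the label and this counterfactual thus take at most $4N$ values as $\omega$ varies.

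Each answer consequently carries at most $\log_2(4N)$ bits, even when queries are adaptive. This proves (iii).

Let $U=\{y\in T,\ 0\le t\le s\}$. Outside $U$, the sign of $f_\omega$, including the value zero, equals the sign of $t-b(y)$. Since $\mu(U)\le h^2$, the labels of $n$ random queries carry at most $nh^2$ bits. This proves (ii).

*Step 5: the mechanism.* Put

$$\tau=\min\{q,\ h/\sqrt\eta,\ s/\delta\}\ge s,\qquad V=\{|t|\le6\tau,\ -3q\le y\le4q\}.$$

Since $U\subseteq V$, labels outside $V$ do not depend on $\omega$. We show that every $x\notin V$ also has one $(\eta,\delta)$-counterfactual that is valid for all $\omega$.

If $|t|<3s$, then $y\notin[-3q,4q]$. Setting $t$ to zero gives a boundary point that is closer to $x$ than $U$ is. The closest boundary points then lie outside $U$ and do not depend on $\omega$.

Now let $|t|\ge3s$. Every boundary lies between heights $-2s$ and $2s$, so its distance from $x$ is at least $|t|-2s$. Let $y'$ be a point nearest to $y$ with $b(y')=2s\operatorname{sign}t$. Let $w_0$ be $x$ with $(y,t)$ replaced by $(y',b(y'))$. It lies on every boundary. We have $|y-y'|\le h$ if $y\in[0,q]$, and $|y-y'|\le\operatorname{dist}(y,T)$ otherwise. Since $x\notin V$, at least one of three cases applies.

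- **$y\notin[0,q]$ or $|t|>q$.** We have $(|t|-s)^2-(|t|-2s)^2\ge s|t|$. Using $sq=h^2$,
$$\operatorname{dist}(x,U)^2-|x-w_0|^2\ge\operatorname{dist}(y,T)^2-|y-y'|^2+s|t|>0.$$
Again the closest boundary points do not depend on $\omega$.

- **$y\in[0,q]$ and $|t|\ge2s+h/\sqrt\eta$.** Then
$$|x-w_0|^2\le h^2+(|t|-2s)^2\le(1+\eta)(|t|-2s)^2.$$
So $w_0$ is valid for all $\omega$.

- **$|t|\ge2s+4s/\delta$.** Let $w_1$ be $x$ with $t$ replaced by $-2s\operatorname{sign}t$. Then $f_\omega(x)f_\omega(w_1)\le0$ and $|f_\omega(w_1)|\le4s\le\delta|x-w_1|$. Moreover,
$$|x-w_1|=|t|+2s\le(1+\delta)(|t|-2s).$$
Since $\delta\le\eta$, the point $w_1$ is valid for all $\omega$.

For the targets $f_\omega$, let the mechanism return such a common answer outside $V$. In all other cases, let it return the lexicographically first closest boundary point.

We have $\mu(V)\le14q\tau$. By Step 4, the answers to $n$ random queries carry at most $14nq\tau\log_2(4N)$ bits. By Step 3, success requires

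$$n\gtrsim\frac{N}{q\tau\log(4N)}=\frac N{h^2\log(4N)}\max\Big\{\frac1{J^2},\frac{\sqrt\eta}J,\delta\Big\}\gtrsim\frac{M_0+\sqrt{\eta M_0M}+\delta M}{\epsilon\log^7(1/\epsilon)}.$$

This proves (i). ∎

### A.7 Proof of Proposition 3.5

We use the construction of Appendix A.6, decreasing $c$ if necessary.

(i) Take the target with $\omega\equiv1$. Set $\omega'(\sigma)=1$ exactly when some query lies in $U\cap\{\operatorname{sign}\xi=\sigma\}$, and let $g=f_{\omega'}$. This surrogate fits all labels. It accepts every counterfactual because $g\ge f_\omega$.

Each set $U\cap\{\operatorname{sign}\xi=\sigma\}$ has mass at most $h^2/N$. So for $n\le N/(2h^2)$, each bit of $\omega'$ is zero with probability at least $1/2$. By (11), the expected error is at least $10\epsilon$.

(ii) Use the targets $|t|-\phi_\omega$. They obey the same bounds on size and path norm. Their derivative in $t$ is $\pm1$ almost everywhere. On each vertical line, the set where the logit lies in $[-\theta,\theta]$ has length at most $4\theta$, and hence Gaussian mass at most $2\theta$. So both replacement conditions hold.

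Every query outside $\{y\in T,\ |t|\le s\}$ is accepted for all $\omega$ and receives no counterfactual. This set has mass at most $h^2$. The count in Step 4 is unchanged, so the data carry at most $nh^2\log_2(4N)\le N/2$ bits. The labels on the sets $A_\sigma$ are also unchanged. By Step 3, no attack succeeds. ∎
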